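\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\Im}{\operatorname{Im}}
\let\eps\varepsilon
\allowdisplaybreaks

\begin{document}

\title[Eigenvectors of a random walk on a random graph]{Complete delocalization of the eigenvectors of a random walk on a random graph, down to the connectivity threshold}
\author{Claude}
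\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be the symmetrized transition matrix of simple random walk on the giant component of $\mathcal G(n,p)$, where $p$ stays away from $1$ and $np/\log n\to b\in(0,\infty]$. If $b>b_*=2/(3-\log 2)\approx0.867$, we show that asymptotically almost surely all entries of all unit eigenvectors of $B$ are at most $(\log n)^{150}/\sqrt n$ in modulus. For $b<b_*$ this fails by a power of $n$. The bound then persists in the bulk of the spectrum (away from $0$ if $b\le 1/2$), while the non-trivial eigenvectors whose rescaled eigenvalues lie a fixed distance outside the bulk concentrate on $n^{\rho+o(1)}$ vertices, for an explicit $\rho<1$. When $np$ is of order $\log n$, the method also improves the known bound $n^{-1/2+o(1)}$ for the eigenvectors of the adjacency matrix, in the bulk and away from $0$, to the same polylogarithmic one.
\end{abstract}

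\maketitle

\section{Introduction}\label{sec:intro}

Let $G$ be an Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$ on $V=\{1,\dots,n\}$, so that the pairs of vertices form edges independently with probability $p=p_n$. Put $d:=np$. Our standing assumption is that, for some fixed $\overline p$,
\begin{equation}\label{eq:ass}
\frac{d}{\log n}\to b\in(0,\infty]\qquad\text{and}\qquad p\le\overline p<1 .
\end{equation}
For $b>1$ the graph is asymptotically almost surely (a.a.s.)\ connected. For every $b$ it a.a.s.\ has a giant component $\cC$ with $(1-o(1))n$ vertices, and all other components have $O(\log n)$ vertices.

Write $A=(a_{xy})$ for the adjacency matrix, $d_x$ for the degree of $x$, and $D=\diag(d_x)$. The transition matrix of simple random walk on $\cC$ is conjugate to the symmetric matrix
\[B:=\Bigl(\frac{a_{xy}}{\sqrt{d_xd_y}}\Bigr)_{x,y\in\cC},\]
and $\mathrm{Id}-B$ is the normalized Laplacian. Let $1=\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$ be the eigenvalues of $B$, and let $v_1,v_2,\dots$ be any orthonormal basis of corresponding eigenvectors. Then $v_{1x}^2=\pi_x$ is the invariant distribution. The other eigenvectors enter the standard formulas for the walk. For instance, by \cite{Lov} the mean time to hit $j$ from stationarity is
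\[H_j=\frac1{\pi_j}\sum_{k\ge2}\frac{v_{kj}^2}{1-\lambda_k}.\]
L\"owe and Terveer \cite{LT} used this formula to prove a Central Limit Theorem for $H_j$. They point out that the sum is hard to control because little is known about the eigenvectors of $B$, whereas those of $A$ are known to be completely delocalized.

For $A$, a bound of the form $(\log n)^C/\sqrt n$ on the entries of the eigenvectors was proved in \cite{EKYY} for $d\ge(\log n)^{6\xi}$, $\xi>1$. The weaker bound $n^{-1/2+o(1)}$ was obtained for $d\ge C\log n$ in \cite{HKM}. Alt, Ducatez and Knowles \cite{ADK2,ADK3} showed that this weaker bound holds for all eigenvectors if $b>1/(2\log2-1)\approx2.59$. For smaller $b$ they proved it in the bulk away from $0$, and showed that vertices of large degree create semilocalized eigenvectors outside the bulk. Recent progress on eigenvectors and universality for $A$ is in \cite{HK,BU}.

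The entries of $B$ are dependent, and for $b<\infty$ they are not close to those of $A/d$, so these results do not transfer. For $B$ the global semicircle law is known \cite{Jiang,CCZ}, and $\max_{k\ge2}|\lambda_k|=O(d^{-1/2})$ for $b>1/2$ by \cite{HKP}. Resolvent methods have been applied to the spiked eigenvectors of normalized Laplacians in \cite{FFLYY}, and to the bulk of $D-A$ for $d\ge n^{\eps}$ in \cite{HL}.

We determine the threshold above which all eigenvectors of $B$ are completely delocalized. It lies below the connectivity threshold, at
\[b_*:=\frac{2}{3-\log 2}\approx 0.867 .\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $b>b_*$, then a.a.s.\ every unit eigenvector $v$ of $B$ satisfies
\begin{equation}\label{eq:deloc}
\|v\|_\infty\le\frac{(\log n)^{150}}{\sqrt n}.
\end{equation}
\item If $b<b_*$, then a.a.s.\ $\|v_2\|_\infty^2\ge n^{-\max(1-2b,\,0)-o(1)}$.
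\end{enumerate}
\end{thm}

Thus $\|v_2\|_\infty$ jumps from $n^{-o(1)}$ to $n^{-1/2+o(1)}$ as $b$ increases through $b_*$. The next theorem says which eigenvectors are affected. Put $\mu_k:=\sqrt{d/(1-p)}\,\lambda_k$ and $h(a):=1-a+a\log a$. For $\lambda>2$ define $a(\lambda)\in(0,\frac12)$ and $\rho_b(\lambda)$ by
\[\lambda=\frac1{\sqrt{a(\lambda)(1-a(\lambda))}},\qquad \rho_b(\lambda):=1-b\bigl(1+h(a(\lambda))\bigr).\]
For finite $b$, the function $\rho_b$ decreases continuously from $1-b/b_*$ to $1-2b$. For $b=\infty$ it equals $-\infty$.

\begin{thm}\label{thm:phase}
Assume \eqref{eq:ass}, and fix $\kappa\in(0,1)$ and $\lambda>2$. The following holds a.a.s.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $v_k$ with $\kappa\le|\mu_k|\le2-\kappa$ satisfies \eqref{eq:deloc}. If $b>1/2$, so does every $v_k$ with $|\mu_k|\le2-\kappa$.
\item If $\rho_b(\lambda)<0$, there is no $k\ge2$ with $|\mu_k|\ge\lambda$. If $\rho_b(\lambda)>0$, there are $n^{\rho_b(\lambda)+o(1)}$ such $k$, and there is a set $Y$ of $n^{\rho_b(\lambda)+o(1)}$ vertices such that $\sum_{x\in Y}v_{kx}^2=1-o(1)$ uniformly in these $k$.
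\end{enumerate}
\end{thm}

The exponent $\rho_b(\lambda)$ counts the leaves whose neighbour has degree about $a(\lambda)d$. The mechanism therefore differs from the one for $A$. The proof of \eqref{eq:deloc} applies to $A$ as well, and sharpens the bound $n^{-1/2+o(1)}$ of \cite{HKM,ADK2,ADK3}.

\begin{thm}\label{thm:adj}
Assume \eqref{eq:ass} with $b<\infty$, and fix $\kappa\in(0,1)$. Then a.a.s.\ \eqref{eq:deloc} holds for every unit eigenvector of $A/\sqrt d$ whose eigenvalue $\mu$ satisfies $\kappa\le|\mu|\le2-\kappa$. If $b>1/(2\log2-1)$, it a.a.s.\ holds for the unit eigenvectors of all eigenvalues other than the largest.
\end{thm}

The exponent $150$ has not been optimized. Theorem \ref{thm:main} leaves out the case $b=b_*$. For $b\le b_*$ we do not treat the eigenvectors of $B$ with $\mu_k$ close to $\pm2$, nor, for $b\le1/2$, those with $\mu_k$ close to $0$.

The proof is organized as follows. In Section \ref{sec:blocks} we collect the large entries of $B$ into small blocks, which yield an explicit approximation of the resolvent. Section \ref{sec:cavity} shows that this approximation holds entrywise down to the scale $(\log n)^{280}/n$. The general scheme (vertex removal, Ward identity, induction on the scale) is that of \cite{EKYY,ADK2}. Two points are special. First, the removal of one vertex gives too little concentration at this scale, so we also remove entire balls, as is done for regular graphs in \cite{BHY}. This gives a maximum principle for the off-diagonal entries. Second, we derive the self-consistent equation from a discrepancy bound for $A$, in place of the typical vertices of \cite{ADK2}. Section \ref{sec:outside} treats the spectrum outside $[-2,2]$, using a matrix inequality from \cite{ADK1}. The theorems are proved in Section \ref{sec:final}. The Appendix contains auxiliary and quoted results.

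Throughout, $L:=\log n$, $\alpha_x:=d_x/d$, and $U_\delta:=\{x:|\alpha_x-1|>\delta\}$. We write $\cB_r(x)$ for balls in $G$, and $\partial T$ for the set of vertices outside $T$ that have a neighbour in $T$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. Constants $c,C>0$ may depend on the fixed parameters. The terms $o(1)$ are deterministic and uniform in all vertices, sets and spectral parameters. A statement that holds a.a.s.\ for each fixed value of a small parameter also holds when the parameter tends to $0$ slowly enough, and we use this without comment. By passing to subsequences we may assume either $d\le L^{10}$ for all $n$ (the \emph{sparse case}) or $d>L^{10}$ for all $n$ (the \emph{dense case}).

\section{Block decomposition of the graph}\label{sec:blocks}

It is convenient to keep all components other than isolated vertices. Let $V'$ be the set of non-isolated vertices, and define matrices indexed by $V'$ by
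\[W:=\sqrt{\tfrac{d}{1-p}}\;D^{-1/2}AD^{-1/2},\qquad R=R(z):=(W-z)^{-1},\qquad z=E+i\eta,\ \eta>0.\]
Entries of $R$ at isolated vertices are read as $0$. Each $v_k$, extended by zero, is an eigenvector of $W$ with eigenvalue $\mu_k$. Let $m=m(z)$ be the root of $m^2+zm+1=0$ with $\Im m>0$. Recall that $|m|\le1$, that $m$ is uniformly continuous, and that $\Im m\ge c$ for $|E|\le2-\kappa$ and $\eta\le1$.

As in \cite{HKP}, we use that vertices of low degree rarely lie close together. Fix $\eps\in(0,\frac12)$. If $b>1/2$, choose it such that $2bh(\eps)>1$. A vertex $x\in V'$ is \emph{small} if $d_x\le\eps d$, and \emph{tiny} if $d_x\le L^{1/2}$. An edge is \emph{strong} if both its ends are small or one of them is tiny, and \emph{weak} otherwise. With $\theta:=L^{-1/4}$,
\begin{equation}\label{eq:weak}
W_{xy}\le C\theta\quad\text{and}\quad d_x,d_y>\theta^{-2}\qquad\text{for every weak edge }xy.
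\end{equation}
Let $\dist_*(x,y)$ be the least number of weak edges on a path from $x$ to $y$, and let
\[T_r(x):=\{y:\dist_*(x,y)\le r\}.\]
The sets $T_0(x)$ partition $V'$ and are called \emph{blocks}. A vertex of $V'$ is \emph{plain} if it is not small and forms a block by itself. If $b=\infty$, then a.a.s.\ all vertices are plain. Let $K$ be the constant $K(1/2)$ of Lemma \ref{lem:graph}.

\begin{lem}\label{lem:geom}
In the sparse case, for fixed $r\ge0$, the following holds a.a.s.\ for all $x\in V'$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $T_r(x)$ is contained in $\cB_{r+2K}(x)$. It is a union of at most $K+1$ balls of radius at most $r+1$, and $|T_r(x)|\le CL^{1/2}d^r$.
\item Every block induces a tree with at most $K$ small vertices. Every vertex of $\partial T_r(x)$ has at most two neighbours in $T_r(x)$, and exactly one if $r=0$.
\item If $x$ is not tiny, then all but $2K$ of its neighbours are plain, and
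\[\sum_{y:\ xy\text{ weak}}\bigl|W_{xy}^2-d_x^{-1}\bigr|=o(1).\]
\end{enumerate}
\end{lem}

\begin{proof}
We use Lemma \ref{lem:graph}(a),(b). Each strong edge has a small end. Hence a self-avoiding path of bounded length has at most $2K$ strong edges, which gives $T_r(x)\subset\cB_{r+2K}(x)$. Considering the last strong edge on a path from $x$ shows that
\[T_r(x)=\cB_r(x)\cup\bigcup_{s\in T_r(x)\text{ small}}\cB_{r_s}(s),\qquad r_s:=r-\dist_*(x,s)+\mathbf 1_{\{s\text{ tiny}\}}.\]
This proves (a). The set $T_r(x)$ is connected, and a ball of bounded radius contains at most one cycle, and none if it contains a small vertex. This proves (b).

A neighbour of $x$ that is not plain is either small or adjacent to a tiny vertex. If $x$ is not tiny, each tiny vertex is adjacent to at most one neighbour of $x$, and the first claim of (c) follows. Finally, $W_{xy}^2=((1-p)d_x\alpha_y)^{-1}$. The neighbours outside $U_\delta$ therefore contribute $O(\delta)+o(1)$ to the sum. By \eqref{eq:weak}, the others contribute $O(K(\delta)\theta^2)$. As $\delta$ is arbitrary, (c) follows.
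\end{proof}

Let $P$ be the diagonal matrix with $P_{xx}=0$ if $x$ is tiny and $P_{xx}=1$ otherwise. Our approximation of $R$ is the block diagonal matrix $M=M(z)$ with blocks
\[M_T:=(W_{TT}-z-mP_{TT})^{-1}.\]
Note that $\|M\|\le1/\eta$, and that $M_{xx}=m$ for plain $x$. From now on $I$ denotes one of the following sets, where $\eps_n\downarrow0$ is any deterministic sequence:
\begin{equation}\label{eq:I}
\begin{aligned}
&\{E:\kappa\le|E|\le2-\kappa\}&&\text{for any }b>0,\\
&[-2+\kappa,2-\kappa]&&\text{if }b>1/2,\\
&[-2-\eps_n,2+\eps_n]&&\text{if }b>b_*.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:M}
There is a constant $\Gamma\ge1$ such that a.a.s.\ $\|M(E+i\eta)\|\le\Gamma$ for all $E\in I$ and $\eta>0$.
\end{prop}

\begin{proof}
We may assume $b<\infty$ and $\eta\le1$. A block with one vertex has $M_T=m$, so let $|T|\ge2$. Let $T''$ consist of the leaves of the tree $T$ that are not small, and put $T':=T\setminus T''$. Root $T$ at a small vertex. Every vertex of $T'$ that is not small has a tiny child, so $|T'|\le2K$. Each vertex of $T''$ is attached to a single tiny vertex, so $\|W_{T''T'}\|\le C$. The $T''$-block of $M_T^{-1}$ is $m^{-1}\mathrm{Id}$. It therefore suffices to bound the inverse of the Schur complement
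\[N:=W_{T'T'}-z-m\Omega,\qquad\Omega=\diag(\Omega_s),\quad\Omega_s:=P_{ss}+\sum_{y\in T''}W_{sy}^2 .\]
Let $F:=\{s\in T':\Omega_s>0\}$. A tiny vertex with $j$ neighbours in $T''$ has degree at most $j+2K$, and all degrees are at most $Cd$. Hence
\[c\le\Omega_s\le C\quad(s\in F),\qquad d_s\le2K\quad(s\in T'\setminus F).\]

Suppose that $b>1/2$. By Lemma \ref{lem:graph}(d), a.a.s.\ no two small vertices are within distance $2$. Then $T'=F=\{s\}$ for a tiny vertex $s$, and $N$ is a scalar with
\begin{equation}\label{eq:scalar}
|z+m\Omega_s|\ge\Omega_s\Im m,\qquad |z+m\Omega_s|=\frac{|1-(\Omega_s-1)m^2|}{|m|}\ge1-|\Omega_s-1|.
\end{equation}
The first bound settles the second case of \eqref{eq:I}. If $b>b_*$, choose $a\in(\frac12,1)$ with $b(1+h(a))>1$. By Lemma \ref{lem:graph}(d), a.a.s.\ all neighbours $y$ of tiny vertices have $\alpha_y>a$. Then $c\le\Omega_s\le2-c$, and the second bound settles the third case.

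In the first case of \eqref{eq:I}, take a unit vector $f$ and put $u:=Nf$. We may assume $\|u\|\le1$ and have to show $\|u\|\ge c$. The imaginary part of $\langle f,u\rangle$ gives $\|f_F\|\le C\|u\|^{1/2}$. Let $\mathcal K$ be the space of vectors in the kernel of $W_{T'T'}$ that vanish on $F$. For $w\in\mathcal K$ we have $\langle w,u\rangle=-z\langle w,f\rangle$. So the projection of $f$ onto $\mathcal K$ has norm at most $\|u\|/\kappa$. Next,
\[A_{T'T'}D^{-1/2}f=\sqrt{\tfrac{1-p}{d}}\,D^{1/2}\bigl(u+(z+m\Omega)f\bigr),\]
and the right-hand side has norm at most $C(\|u\|+\|f_F\|+d^{-1/2})$. With $f':=f-f_F$ it follows that
\[\|A_{T'T'}D^{-1/2}f'\|\le C(\|u\|^{1/2}+d^{-1/2}).\]
The restriction of $A_{T'T'}D^{-1/2}$ to vectors vanishing on $F$ has kernel $\mathcal K$. It has at most $2K$ rows and columns and involves only degrees at most $2K$. It thus belongs to a fixed finite set of matrices, and its non-zero singular values are at least $c$. Hence $\dist(f',\mathcal K)\le C(\|u\|^{1/2}+d^{-1/2})$. Altogether $1\le C(\|u\|^{1/2}+d^{-1/2})$, as required.
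\end{proof}

\section{The cavity method}\label{sec:cavity}

This section proves the following local law.

\begin{prop}\label{prop:local}
Under \eqref{eq:ass}, with $I$ as in \eqref{eq:I}, a.a.s.
\[\sup_{E\in I}\ \sup_{L^{280}/n\le\eta\le1}\ \max_{x,y\in V'}|R_{xy}-M_{xy}|=o(1).\]
\end{prop}

For $T\subset V$, define $W^{(T)}$ and $R^{(T)}$ like $W$ and $R$, with the same prefactor, but for the graph $G-T$ and its own degrees $\hat d_y$. Thus $W^{(T)}$ is not a minor of $W$, and it does not depend on the edges that meet $T$. All these matrices are symmetric, and the Ward identity reads
\begin{equation}\label{eq:ward}
\sum_y|R^{(T)}_{yw}|^2=\eta^{-1}\Im R^{(T)}_{ww}.
\end{equation}

Let $\cT$ be the family of all $T_0(x)$ and $T_4(x)$, $x\in V'$, in the sparse case, and the family of all singletons in the dense case. For $T\in\cT$ the edges leaving $T$ are weak, so deleting $T$ creates no isolated vertices. With $T^c:=V'\setminus T$ put
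\[S:=\diag\bigl((\hat d_y/d_y)^{1/2}\bigr)_{y\in T^c},\qquad\Delta:=S^{-2}-\mathrm{Id},\qquad Q:=S^{-1}W_{T^cT}.\]
The non-zero rows of $\Delta$ and $Q$ are indexed by $\partial T$. By \eqref{eq:weak} and Lemma \ref{lem:geom}(b), $\|\Delta\|\le C\theta^2$, and every row of $Q$ has $\ell^1$-norm at most $C\theta$.

Let $f:=Re_w$ be a column of $R$ and put $\tilde f:=Sf_{T^c}$. Since $W_{T^cT^c}=SW^{(T)}S$, the equation $(W-z)f=e_w$ becomes
\begin{align}
\tilde f&=R^{(T)}\bigl(S^{-1}(e_w)_{T^c}+\zeta\bigr),\qquad\zeta:=z\Delta\tilde f-Qf_T,\label{eq:cav1}\\
(e_w)_T&=(W_{TT}-z)f_T+Q^*\tilde f.\label{eq:cav2}
\end{align}
The vector $\zeta$ is supported on $\partial T$.

Put $\delta_0:=1/(4\Gamma)$ and $\tau:=L^{-55}$. Fix a rectangular grid with $O(n^8)$ points and mesh at most $n^{-4}$ in the set $\{E\in I,\ L^{280}/n\le\eta\le2/\delta_0\}$, with top row at $\eta=2/\delta_0$.

\begin{defi}
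A point $z$ is \emph{$(\delta,t)$-good} if for every $T\in\cT\cup\{\emptyset\}$
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $|R^{(T)}_{xy}-M_{xy}|\le\delta$ for all $x,y\in T^c$, and
\item in the sparse case, every row of $R^{(T)}$ has at most $\sqrt n$ entries of modulus larger than $t$.
\end{enumerate}
\end{defi}

We work on the events of Section \ref{sec:blocks} and Lemma \ref{lem:graph}. At a $(\delta_0,\tau)$-good point, all entries of $R$ and of the $R^{(T)}$ are then bounded by $\Gamma+1$. Two lemmas precede the proof of the proposition. The first says that $\partial T$ rarely meets the large entries of $R^{(T)}$.

\begin{lem}\label{lem:sample}
In the sparse case there is a constant $K'$, and for each fixed $\gamma\in(0,1)$ a constant $\gamma'>0$, such that a.a.s.\ the following holds for all $(\delta_0,\tau)$-good grid points, all $T\in\cT$ and all $w\in T^c$.
\begin{enumerate}[label=\textup{(\alph*)}]
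\item At most $K'$ vertices $y\in\partial T$ have $|R^{(T)}_{yw}|>\tau$.
\item At most $2K'^2$ pairs of distinct vertices $y,y'\in\partial T$ have $|R^{(T)}_{yy'}|>\tau$.
\item At most $L$ vertices $y\in\partial T$ have $|R^{(T)}_{yw}|>\tau^2$.
\item If $|T|=1$ and $\sum_{y\notin T}|R^{(T)}_{yy}-m|\le\gamma'n$, then at most $\gamma d$ vertices $y\in\partial T$ have $|R^{(T)}_{yy}-m|>\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix at most $K+1$ centres and radii at most $5$, and let $T$ be the union of the corresponding balls. By Lemma \ref{lem:geom}(a), every member of $\cT$ arises from one of these $n^{O(1)}$ choices and satisfies $d|T|\le L^{51}$.

Condition on $T$ and on the graph induced by $T$. The only information this gives on the remaining edges is that vertices interior to one of the balls have no neighbour outside $T$. Condition also on $G-T$. Then $R^{(T)}$ is fixed, and the vertices outside $T$ belong to $\partial T$ independently, each with probability at most $p|T|$. We may assume that $p|T|\le L^{51}/n$, that the entries of $R^{(T)}$ are bounded by $\Gamma+1$, and that $R^{(T)}$ satisfies (G2) with $t=\tau$, because these properties are determined by the conditioning.

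Now (a) fails with probability at most $(L^{51}/\sqrt n)^{K'}$. At most $n^{3/2}$ pairs carry an entry larger than $\tau$. So $\partial T$ contains $K'$ disjoint such pairs with probability at most $(L^{102}/\sqrt n)^{K'}$. A graph with degrees at most $K'$ and without $K'$ disjoint edges has at most $2K'^2$ edges, which gives (b).

By \eqref{eq:ward}, at most $C\eta^{-1}\tau^{-4}\le CnL^{-60}$ entries of column $w$ exceed $\tau^2$. The expected number of them in $\partial T$ is at most $1$. So (c) fails with probability at most $1/\lceil L\rceil!$, which is smaller than any power of $1/n$. In (d), at most $\gamma'n/\gamma$ vertices have $|R^{(T)}_{yy}-m|>\gamma$. So the failure probability is at most $(e\gamma'/\gamma^2)^{\gamma d}$.

Since $d\ge cL$, a large $K'$ and a small $\gamma'$ allow a union bound over the centres, the radii, $w$ and the grid.
\end{proof}

\begin{lem}\label{lem:improve}
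For every fixed $\gamma\in(0,1)$, a.a.s.\ every $(\delta_0,\tau)$-good grid point is $(C\gamma,\tau/2)$-good. The constant $C$ does not depend on $\gamma$.
\end{lem}

\begin{proof}[Proof in the sparse case]
By Lemma \ref{lem:geom}(a), $|\partial T|\le L^{51}$ for all $T\in\cT$, and $|\partial T|\le L^{11}$ for blocks.

\emph{Step 1: Comparison of $R$ and $R^{(T)}$.} For $T\in\cT$ put
\[s_w:=\sum_{y\in\partial T}|R^{(T)}_{yw}|,\qquad F_w:=\max_{y\in T\cup\partial T}|R_{yw}|,\]
where $s_w:=0$ for $w\in T$. Lemma \ref{lem:sample}(a) gives $s_w\le C$ for all $w$. In \eqref{eq:cav1} we have $\|\zeta\|_\infty\le C\theta F_w$. Therefore $|S_{yy}R_{yw}-S_{ww}^{-1}R^{(T)}_{yw}|\le C\theta F_w$ for $y,w\in T^c$, and so
\begin{equation}\label{eq:compare}
|R_{yw}-R^{(T)}_{yw}|\le C\theta,\qquad|R^{(T)}_{yw}|\le|R_{yw}|+C\theta F_w .
\end{equation}

\emph{Step 2: The equation on a block.} Let $T$ be a block, and let $R_\partial$ be the restriction of $R^{(T)}$ to $\partial T\times\partial T$. Its absolute row and column sums are bounded, so $\|R_\partial\|\le C$. The columns of $Q$ have disjoint supports, so $\|Q\|\le C$ by Lemma \ref{lem:geom}(c). By Lemma \ref{lem:sample}(b), the moduli of the off-diagonal entries of $R_\partial$ have a bounded sum. These entries thus contribute $O(\theta^2)$ in norm to $Q^*R_\partial Q$. For the diagonal entries we use Lemma \ref{lem:geom}(c) again and find
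\[\|Q^*R_\partial Q-\sigma\|=o(1),\qquad\sigma:=\diag(\sigma_x)_{x\in T},\quad\sigma_x:=\frac1{d_x}\sum_{y\sim x,\ y\notin T}R^{(T)}_{yy}.\]

Restricting \eqref{eq:cav1} to $\partial T$ and absorbing the term with $\Delta$ gives $\|\tilde f_{\partial T}\|\le C(s_w+\|f_T\|)$. Applying $Q^*$ to \eqref{eq:cav1} then gives
\[\|Q^*\tilde f+\sigma f_T\|\le C\theta s_w+o(1)\|f_T\|.\]
We insert this into \eqref{eq:cav2} and multiply by $M_T$:
\begin{equation}\label{eq:block}
\|f_T-M_T(e_w)_T\|\le\Gamma\bigl(\|\sigma-mP_{TT}\|+o(1)\bigr)\|f_T\|+C\theta s_w .
\end{equation}
If $x$ is tiny, then $\sigma_x=0$. Otherwise $|\sigma_x-m|\le\delta_0+o(1)$, by (G1) and Lemma \ref{lem:geom}(c). The factor in front of $\|f_T\|$ is therefore at most $1/2$. Hence
\begin{equation}\label{eq:fT}
\|f_T\|\le C\quad\text{for all }w,\qquad\|f_T\|\le C\theta s_w\quad\text{for }w\notin T.
\end{equation}

\emph{Step 3: Decay of the off-diagonal entries.} Put
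\[\Lambda_j:=\max\{|R_{xw}|:\dist_*(x,w)\ge j\},\]
so that $\Lambda_0\le C$. Let $\dist_*(x,w)\ge j\ge1$ and $T=T_0(x)$. Lemma \ref{lem:sample}(a) and \eqref{eq:compare} give $s_w\le C\Lambda_{j-1}+L^{11}\tau$. By \eqref{eq:fT}, $\Lambda_j\le C\theta(\Lambda_{j-1}+L^{-44})$. In particular
\[\Lambda_4\le C\theta^4 .\]

Because of the factor $L^{11}$, this recursion cannot reach the level $\tau$. We therefore pass to the larger set $T=T_4(x)$, and let $\dist_*(x,w)\ge j\ge5$. Apply \eqref{eq:cav1} to the column $Re_x$. The corresponding vector $\zeta$ only involves entries $R_{yx}$ with $\dist_*(x,y)\ge4$. So $\|\zeta\|_\infty\le C\theta\Lambda_4\le C\theta^5$, and the coordinate $w$ of \eqref{eq:cav1} gives $|R_{wx}|\le C\theta^5s_w$. By Lemma \ref{lem:sample}(c) and \eqref{eq:compare},
\[s_w\le CL\Lambda_{j-5}+L^{51}\tau^2\le CL\Lambda_{j-5}+\tau.\]
Since $\theta^4L=1$, we arrive at
\[\Lambda_j\le C\theta(\Lambda_{j-5}+\tau)\qquad(j\ge5).\]
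As $\tau=\theta^{220}$, iterating $221$ times yields $\Lambda_{1105}\le C\theta\tau$.

Now let $T\in\cT\cup\{\emptyset\}$ and $y\in T^c$. By \eqref{eq:compare}, $|R^{(T)}_{yw}|\le\tau/2$ unless $w$ is within $\dist_*$-distance $1105$ of $\{y\}\cup T\cup\partial T$. There are only $L^{O(1)}$ such $w$. This proves (G2) with $t=\tau/2$.

\emph{Step 4: The self-consistent equation.} For a plain vertex $x$, take $T=\{x\}$ and $w=x$ in Step 2. This gives
\begin{equation}\label{eq:plain}
1+(z+\sigma_x)R_{xx}=o(1).
\end{equation}
By \eqref{eq:compare}, $\sigma_x=d_x^{-1}\sum_{y\sim x}R_{yy}+o(1)$. By Lemma \ref{lem:graph}(a), all but $o(n)$ vertices are plain and have $\alpha_x=1+o(1)$. Put $g:=n^{-1}\tr R$ and apply Lemma \ref{lem:graph}(c) to the bounded vector $(R_{yy})_y$. We obtain
\[\frac1n\sum_x|1+(z+g)R_{xx}|=o(1).\]
Hence $1+zg+g^2=o(1)$, and $g=m+o(1)$ by Lemma \ref{lem:stab}. Since $z+m=-1/m$, the last display now shows that $\sum_x|R_{xx}-m|=o(n)$.

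By \eqref{eq:compare}, the hypothesis of Lemma \ref{lem:sample}(d) thus holds for $T=\{x\}$ whenever $x$ is plain. As $d_x>\eps d$, we get $|\sigma_x-m|\le C\gamma$. So \eqref{eq:plain} gives $|R_{xx}-m|\le C\gamma$ for \emph{every} plain $x$. Lemma \ref{lem:geom}(c) and \eqref{eq:compare} then give $\|\sigma-mP_{TT}\|\le C\gamma$ for every block $T$. By \eqref{eq:block} and \eqref{eq:fT}, all entries of $R-M$ are at most $C\gamma$ in modulus. Finally, \eqref{eq:compare} extends this to (G1) with $\delta=C\gamma$.
\end{proof}

\begin{proof}[Proof in the dense case]
Here $M=m\,\mathrm{Id}$. Let $T=\{x\}$, write $\hat R=R^{(T)}$, and condition on $G-T$. We may assume that the entries of $\hat R$ are bounded by $\Gamma+1$. By Chernoff's bound we may also assume $\hat d_y=d(1+O(L/\sqrt d))$ for all $y$, and a.a.s.\ the same estimate holds for all degrees of $G$. Write
\[Q_y=\alpha_x^{-1/2}\omega_y(\xi_y+\nu),\quad\omega_y:=\sqrt{d/\hat d_y},\quad\xi_y:=\frac{a_{xy}-p}{\sqrt{d(1-p)}},\quad\nu:=\frac p{\sqrt{d(1-p)}}.\]
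Split $\nu\omega=\psi+\psi'$ with $\psi_y:=\nu/\omega_y$. Then $\psi$ is an eigenvector of $W^{(T)}$ with eigenvalue $\sqrt{d/(1-p)}$, and $\|\psi'\|_\infty\le CL/n$. Hence $\|\hat R\psi\|_\infty\le C/n$. Using \eqref{eq:ward} and $\|\hat R\|\le1/\eta$ for the terms with $\psi'$, we find
\[\|\hat R\nu\omega\|_\infty\le\frac Cn+\frac{CL}{\sqrt{n\eta}}\le L^{-100},\qquad|\nu^2\omega^*\hat R\omega|\le C\Bigl(\frac{\sqrt d+L}n+\frac{L^2}{n\eta}\Bigr)=o(1).\]
To the terms containing $\xi$ we apply Theorem \ref{thm:quoted}(a) together with \eqref{eq:ward}. It follows that a.a.s., for all $x$, all $w\neq x$ and all $(\delta_0,\tau)$-good grid points,
\[(\hat RQ)_w=o(1),\qquad Q^*\hat RQ=\frac1n\tr\hat R+o(1),\qquad\frac1d\sum_{y\sim x}|\hat R_{yw}|=o(1).\]
For the last estimate, write its left-hand side as $n^{-1}\sum_y|\hat R_{yw}|+\sqrt{(1-p)/d}\,\sum_y\xi_y|\hat R_{yw}|$.

We have $\Delta_{yy}\le Ca_{xy}/d$ and $\|f\|_\infty\le C$. So \eqref{eq:cav1} gives $R_{yw}=\hat R_{yw}+o(1)$ for $y,w\ne x$, and then $Q^*\tilde f=-gR_{xw}+o(1)$ for all $w$, where $g=n^{-1}\tr R$. By \eqref{eq:cav2},
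\[(z+g)R_{xw}=-\mathbf 1_{\{x=w\}}+o(1).\]
Averaging over $x=w$ and using Lemma \ref{lem:stab} gives $g=m+o(1)$. Hence $R_{xw}=m\mathbf 1_{\{x=w\}}+o(1)$, and (G1) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
For $\eta=2/\delta_0$, the matrices $R^{(T)}$ and $M$ have norm at most $\delta_0/2$. In particular a row of $R^{(T)}$ has at most $\tau^{-2}\le\sqrt n$ entries larger than $\tau$. So the top row of the grid is $(\delta_0,\tau)$-good.

On the region covered by the grid, the $z$-derivatives of $R^{(T)}$ and $M$ have norm at most $Cn^2$. Choose $\gamma$ so small that $C\gamma\le\delta_0/2$ in Lemma \ref{lem:improve}. Then every $(\delta_0,\tau)$-good grid point is $(\delta_0/2,\tau/2)$-good, so the grid point below it is $(\delta_0,\tau)$-good. By induction, all grid points are $(C\gamma,\tau/2)$-good. The derivative bound extends (G1) for $T=\emptyset$ to the whole region, with an error $O(n^{-2})$. Since $\gamma$ is arbitrarily small, the claim follows.
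\end{proof}

\section{Concentration of the remaining eigenvectors}\label{sec:outside}

We now show that the spectrum outside $[-2,2]$ is caused by few vertices. Put $\ell:=\lceil L^{3/4}\rceil$. For $b<\infty$ this radius satisfies
\begin{equation}\label{eq:ell}
\|W\|/\ell=o(1)\qquad\text{and}\qquad(Cd)^{\ell}=n^{o(1)}.
\end{equation}

\begin{prop}\label{prop:delete}
Fix $\lambda>2$. There is a random set $X\subset V'$, with $\E|X|\le n^{\rho_b(\lambda)+o(1)}$ if $b<\infty$ and $X=\emptyset$ if $b=\infty$, such that a.a.s.\ the minor $W_{X^cX^c}$ has at most one eigenvalue of modulus larger than $\lambda+o(1)$, counted with multiplicity.
\end{prop}

\begin{proof}
Fix $\delta\in(0,1)$ with $1+(1-\delta)^{-1}<\lambda$. Let $f$ be a real vector vanishing on $U_\delta$, and put $\phi_x:=f_x/\sqrt{\alpha_x}$. Then $\langle f,Wf\rangle=\langle\phi,A\phi\rangle/\sqrt{d(1-p)}$. The matrix $\E A+p\,\mathrm{Id}$ is positive semidefinite of rank one. So Theorem \ref{thm:quoted}(b) yields a linear form $\Phi$ with
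\begin{equation}\label{eq:typical}
|\langle f,Wf\rangle-\Phi(f)^2|\le\lambda\|f\|^2\qquad\text{whenever $f$ vanishes on }U_\delta.
\end{equation}
If $b=\infty$, then a.a.s.\ $U_\delta=\emptyset$ and we are done.

Let $b<\infty$ and $a:=a(\lambda)$. For this proof, choose the constant $\eps$ in the definition of small vertices such that $2h(\eps)>1+h(a)$. Let $X$ consist of the small vertices that have another small vertex within distance $2$, and of the tiny vertices that have a neighbour $y$ with $\alpha_y\le a$. Lemma \ref{lem:graph}(d) gives the bound on $\E|X|$.

Consider the graph induced by the vertices within distance $\ell$ of $U_\delta$. In each of its components, the vertices of $U_\delta$ are linked by steps of length at most $2\ell+1$. By Lemma \ref{lem:graph}(b), each component thus contains at most $K(\delta)$ of them, has diameter $O(\ell)$, and is a tree. Let $\mathcal F$ be the forest obtained by restricting this graph to $V'\setminus X$. We claim that
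\begin{equation}\label{eq:forest}
|\langle f,Wf\rangle|\le(\lambda+o(1))\|f\|^2\qquad\text{whenever $f$ is supported on }\mathcal F.
\end{equation}

Root each tree of $\mathcal F$. For positive weights $t_y$, apply the inequality $2W_{xy}|f_xf_y|\le W_{xy}^2f_x^2/t_y+t_yf_y^2$ to each child $y$ of each vertex $x$. This gives
\[|\langle f,Wf\rangle|\le\sum_xb_xf_x^2,\qquad b_x:=t_x+\sum_{y\text{ child of }x}W_{xy}^2/t_y .\]
Let $t_0:=\sqrt{1/a-1}$, so that $t_0+1/t_0=\lambda$, and fix $t>t_0$. Put $\beta:=((1-p)a)^{-1}$ and $\gamma:=t^2+1-\beta$. Then $\gamma\ge c$ for large $n$. Each tiny $x\in\mathcal F$ has $\sum_yW_{xy}^2\le\beta$. For such an $x$ with parent $x'$, put $q:=W_{xx'}^2$ and
\[t_x:=\frac{q+\gamma}t,\qquad t_{x'}:=\frac{t\gamma}{q+\gamma}.\]
A tiny root gets the weight $\gamma/t$, and all remaining vertices get the weight $t$. Tiny vertices of $\mathcal F$ are at distance at least $3$ from each other. So the weights are well defined, and the children of tiny vertices have weight $t$. All weights are at least $c$.

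For tiny $x$, with $q=0$ at a root, we get
\[b_x\le\frac{q+\gamma}t+\frac{\beta-q}t=t+\frac1t.\]
If $x$ is not tiny, then $t_x$ and the contribution of its tiny child, if there is one, add up to $t$. The other children are joined to $x$ by weak edges, and all but $K$ of them have weight $t$. By \eqref{eq:weak} and Lemma \ref{lem:geom}(c), $b_x\le t+1/t+o(1)$. Letting $t\downarrow t_0$ proves \eqref{eq:forest}.

We join the two bounds by the IMS localization formula (cf.\ \cite[Chapter 3]{CFKS}). Let $\varphi(x):=\frac\pi2\min(1,\dist(x,U_\delta)/\ell)$. For $f$ vanishing on $X$, put $f_0:=f\sin\varphi$ and $f_1:=f\cos\varphi$. Then
\[\langle f,Wf\rangle-\langle f_0,Wf_0\rangle-\langle f_1,Wf_1\rangle=\sum_{x,y}W_{xy}\bigl(1-\cos(\varphi(x)-\varphi(y))\bigr)f_xf_y .\]
Since $W$ has non-negative entries, the right-hand side is at most $C\ell^{-2}\|W\|\|f\|^2=o(1)\|f\|^2$ in modulus. We apply \eqref{eq:typical} to $f_0$ and \eqref{eq:forest} to $f_1$, and obtain
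\[|\langle f,Wf\rangle-\Phi(f_0)^2|\le(\lambda+o(1))\|f\|^2.\]
So $W_{X^cX^c}$ is within $\lambda+o(1)$ in norm of a matrix of rank at most one.
\end{proof}

The exponent in this proposition is sharp.

\begin{prop}\label{prop:lower}
If $\lambda>2$ and $\rho_b(\lambda)>0$, then a.a.s.\ at least $n^{\rho_b(\lambda)-o(1)}$ indices $k$ satisfy $\mu_k\ge\lambda$.
\end{prop}

\begin{proof}
Take $\lambda'>\lambda$ with $\rho_b(\lambda')>0$, and put $a:=a(\lambda')$ and $j:=\lfloor ad\rfloor$. Let $Z$ count the pairs $(x,y)$ of neighbours with $d_x=1$ and $d_y=j$. By Stirling's formula,
\[\E Z=n(n-1)p(1-p)^{n-2}\,\P(\Bin(n-2,p)=j-1)=n^{\rho_b(\lambda')+o(1)}.\]
Two disjoint pairs are both counted with probability
\[p^2(1-p)^{2n-5}\bigl[(1-p)\P(\Bin(n-4,p)=j-1)^2+p\,\P(\Bin(n-4,p)=j-2)^2\bigr].\]
This is $1+o(1)$ times the product of their probabilities. Distinct pairs that are both counted can only overlap in $y$, and such pairs contribute at most $j\,\E Z$ to $\E Z^2$. By Chebyshev's inequality, a.a.s.\ $Z=n^{\rho_b(\lambda')+o(1)}$.

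Fix a large integer $J$ and a small $\delta>0$. For a counted pair, $\cB_{J}(x)$ is a tree by Lemma \ref{lem:graph}(b). Root it at $x$. Put $V_0:=\{x\}$ and $V_1:=\{y\}$. For $1\le i<J$, let $V_{i+1}$ be the set of children of $V_i$ that lie outside $U_\delta$. The unit vectors $\phi_i:=|V_i|^{-1/2}\mathbf 1_{V_i}$ satisfy
\[\langle\phi_0,W\phi_1\rangle\ge a^{-1/2},\qquad\langle\phi_i,W\phi_{i+1}\rangle\ge1-C\delta\quad(1\le i<J).\]
The Jacobi matrix on the half-line with zero diagonal and off-diagonal entries $a^{-1/2},1,1,\dots$ has the eigenvalue $\lambda'$. Its eigenvector is $(\sqrt a,t_0^{-1},t_0^{-2},\dots)$, where $t_0=\sqrt{1/a-1}>1$. For suitable $J$ and $\delta$, the same combination of $\phi_0,\dots,\phi_J$ therefore has Rayleigh quotient larger than $\lambda$. It is supported in $\cC$, because $|V_3|\ge cd^2$ is much larger than $L$.

By Lemma \ref{lem:graph}(b), we can select $Z/K$ of the leaves $x$ at mutual distance larger than $2J+1$. Their test vectors have disjoint and non-adjacent supports. The claim follows from the min-max principle, on letting $\lambda'\downarrow\lambda$.
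\end{proof}

\section{Proof of the theorems}\label{sec:final}

Let $v$ be a unit eigenvector of $W$ with eigenvalue $\mu\in I$, and let $\eta=L^{280}/n$. By the spectral theorem and Propositions \ref{prop:M} and \ref{prop:local}, a.a.s.\ for all such $v$ and all $x$,
\begin{equation}\label{eq:final}
v_x^2\le\eta\Im R_{xx}(\mu+i\eta)\le(\Gamma+1)\frac{L^{280}}n\le\frac{L^{300}}n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Part (i) is \eqref{eq:final}. If $\rho_b(\lambda)<0$, apply Proposition \ref{prop:delete} to some $\lambda'\in(2,\lambda)$ with $\rho_b(\lambda')<0$. Then a.a.s.\ $X=\emptyset$, and the one exceptional eigenvalue is $\mu_1$.

Let $\rho_b(\lambda)>0$, and let $X$ be the set that Proposition \ref{prop:delete} gives for some $\lambda'\in(2,\lambda)$. Let $Y$ be the set of vertices within distance $\ell$ of $X$. By Markov's inequality and \eqref{eq:ell}, a.a.s.\ $|Y|\le n^{\rho_b(\lambda')+o(1)}=o(n)$. Let $\chi$ be multiplication by $\min(1,\dist(\cdot,X)/\ell)$. The entries of $W\chi-\chi W$ are bounded in modulus by those of $W/\ell$. So by \eqref{eq:ell},
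\[\|(W_{X^cX^c}-\mu_k)\chi v_k\|=o(1)\qquad\text{for all }k.\]
Moreover $\|v_1\|_\infty^2\le C/n$, and hence $\|\chi v_1-v_1\|=o(1)$.

Taking $k=1$ shows that the exceptional eigenvalue of $W_{X^cX^c}$ exists. Let $u$ be its unit eigenvector. If $|\mu_k|\ge\lambda$, then $\mu_k$ is at distance at least $c$ from all other eigenvalues of $W_{X^cX^c}$. Thus $\|\chi v_k-\langle u,\chi v_k\rangle u\|=o(1)$. For $k=1$ this gives $\|u-v_1\|=o(1)$, after a choice of sign. For $k\ge2$ it then gives
\[\|\chi v_k\|\le|\langle\chi v_1,v_k\rangle|+o(1)=o(1).\]
So each of these $v_k$ has mass $1-o(1)$ on $Y$. By orthonormality there are at most $(1+o(1))|Y|$ of them. Letting $\lambda'\uparrow\lambda$ and using Proposition \ref{prop:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $b>b_*$, then $\rho_b(\lambda)<0$ for every $\lambda>2$. By Theorem \ref{thm:phase}(ii), there is a sequence $\eps_n\downarrow0$ such that a.a.s.\ $|\mu_k|\le2+\eps_n$ for all $k\ge2$. Now \eqref{eq:final}, with the third set in \eqref{eq:I}, and the bound $\|v_1\|_\infty^2\le C/n$ prove (i).

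If $b<b_*$ and $\gamma>0$, choose $\lambda>2$ with $0<\rho_b(\lambda)<\max(1-2b,0)+\gamma$. By Proposition \ref{prop:lower}, a.a.s.\ $\mu_2\ge\lambda$. Theorem \ref{thm:phase}(ii) then gives $\|v_2\|_\infty^2\ge n^{-\rho_b(\lambda)-o(1)}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adj}]
We run Section \ref{sec:cavity} with $W:=A/\sqrt d$. Isolated vertices are now kept, and all edges are declared weak. Then blocks are singletons and $T_r(x)=\cB_r(x)$. Also, $W^{(T)}$ is a minor of $W$, so that $S=\mathrm{Id}$ and $\Delta=0$. Put $P:=\diag(\alpha_x)$ and $M:=-(z+mP)^{-1}$.

For the first set in \eqref{eq:I} and $\eta\le1$ we have $|z+\alpha_xm|\ge\max(\kappa-\alpha_x,\alpha_x\Im m)\ge c$. If $b>1/(2\log2-1)=1/h(2)$, then a.a.s.\ $c\le\alpha_x\le2-c$ for all $x$, by Chernoff's bound. In that case \eqref{eq:scalar} bounds $M$ for all $z$, and we take the third set in \eqref{eq:I}. This replaces Proposition \ref{prop:M}.

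Lemma \ref{lem:sample} and Steps 1 and 3 of Lemma \ref{lem:improve} are unchanged. In Step 2 we have $\|Q\|^2=\alpha_x\le C$, and the diagonal entries of $R_\partial$ contribute exactly $\sigma_x:=d^{-1}\sum_{y\sim x}R^{(T)}_{yy}$. Since $|M_{yy}-m|\le\Gamma|\alpha_y-1|$, property (G1) and Lemma \ref{lem:graph}(b) give $|\sigma_x-\alpha_xm|\le\alpha_x\delta_0+o(1)$. So \eqref{eq:block} and \eqref{eq:fT} hold once $\delta_0$ is decreased by a constant factor. In Step 4, \eqref{eq:plain} holds for every $x$, and $\sum_x|R_{xx}-m|=o(n)$ follows as before. Lemma \ref{lem:sample}(d) then gives $|\sigma_x-\alpha_xm|\le C\gamma$ for every $x$, which is what \eqref{eq:block} needs.

Hence Proposition \ref{prop:local} and \eqref{eq:final} hold for $A/\sqrt d$. For the last assertion of the theorem, combine this with Theorem \ref{thm:quoted}(c).
\end{proof}

\appendix
\section{Auxiliary Results}

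The following properties of $G$ are of a standard kind, cf.\ \cite{ADK2,HKP}.

\begin{lem}\label{lem:graph}
In the sparse case, for each fixed $\delta\in(0,1)$ there is a constant $K(\delta)$ such that \textup{(a)--(c)} hold a.a.s.
\begin{enumerate}[label=\textup{(\alph*)}]
\item All degrees are at most $Cd$, and $|U_\delta|\le n^{1-c}$. If $b=\infty$, then $U_\delta=\emptyset$, also in the dense case.
\item Every ball of radius $L^{4/5}$ contains at most $K(\delta)$ vertices of $U_\delta$ and at most one cycle. It contains no cycle if it meets $U_\delta$.
\item For all $f\in\mathbb C^V$, we have $\sum_x\bigl|(Af)_x-p\sum_yf_y\bigr|\le Cn\sqrt d\,\|f\|_\infty$.
\item If $b<\infty$ and $a,a'\in[0,1)$, then the expected number of pairs $x\ne y$ within distance $2$ with $\alpha_x\le a+o(1)$ and $\alpha_y\le a'+o(1)$ is at most $n^{1-bh(a)-bh(a')+o(1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
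By Chernoff's bound, a binomial variable with mean $(1+o(1))d$ is below $(a+o(1))d$, for $a<1$, with probability at most $e^{-(h(a)+o(1))d}$. The same bound holds for the upper tail when $a>1$. This gives (a).

Consider connected graphs with $i=O(L^{4/5})$ vertices and $i+j$ edges, $j\in\{-1,0,1\}$, with a bounded number of marked vertices. There are $e^{O(i)}$ isomorphism types. So the expected number of their copies in $G$ is at most $n^{-j}(Cd)^{O(L^{4/5})}=n^{-j+o(1)}$. Given a copy, the numbers of neighbours that the marked vertices have outside it are independent $\Bin(n-i,p)$ variables. They differ from the degrees by at most $i=o(d)$. Each marked vertex required to lie in $U_\delta$ thus contributes a factor at most $n^{-c}$.

If (b) fails, then $G$ contains such a graph with $j=-1$ and $K(\delta)+1$ vertices in $U_\delta$, or with $j=0$ and one vertex in $U_\delta$, or with $j=1$. For large $K(\delta)$ all three expectations tend to $0$. The same count for paths with one or two edges gives (d).

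For $f,f'\in\{-1,1\}^V$, the variable $\langle f',(A-\E A)f\rangle$ is a sum of independent centred terms bounded by $2$, with total variance at most $2nd$. By Bernstein's inequality it exceeds $Cn\sqrt d$ with probability at most $5^{-n}$. A union bound and convexity, applied to real and imaginary parts, give (c).
\end{proof}

\begin{lem}\label{lem:stab}
Let $z=E+i\eta$ and $g$ be bounded, with $|E|\le2+o(1)$, $\eta>0$ and $\Im g\ge0$. If $g^2+zg+1=o(1)$, then $g=m(z)+o(1)$.
\end{lem}

\begin{proof}
By the uniform continuity of $m$ we may assume $|E|\le2$. The number $s:=m-1/m=2m+z$ has square $z^2-4$, whose real part is negative. Hence
\[|s|\le\sqrt2\,\Im s\le2\sqrt2\,(\eta+\Im m)=-2\sqrt2\,\Im(1/m)\le2\sqrt2\,|g-1/m|.\]
So $|g-m|\le4|g-1/m|$. As $g^2+zg+1=(g-m)(g-1/m)$, this gives $|g-m|^2\le4|g^2+zg+1|$.
\end{proof}

Finally, we state the results taken from the literature, in the form in which they are used.

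\begin{thm}\label{thm:quoted}
Assume \eqref{eq:ass}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(\cite[Lemma 3.8]{EKYY}.)} Let $d>L^{10}$. Let $(\xi_y)$ be at most $n$ independent centred real variables with $\E\xi_y^2=1/n$ and $|\xi_y|\le C/\sqrt d$. For deterministic complex $c_y$ and $c_{yy'}$, with probability at least $1-\exp(-cL^{3/2})$,
\begin{align*}
\Bigl|\sum_yc_y\xi_y\Bigr|&\le L^{3/2}\Bigl[\frac{\max|c_y|}{\sqrt d}+\Bigl(\frac1n\sum_y|c_y|^2\Bigr)^{1/2}\Bigr],\\
\Bigl|\sum_{y,y'}c_{yy'}\xi_y\xi_{y'}-\frac1n\sum_yc_{yy}\Bigr|&\le2L^{3}\Bigl[\frac{\max|c_{yy'}|}{\sqrt d}+\Bigl(\frac1{n^2}\sum_{y,y'}|c_{yy'}|^2\Bigr)^{1/2}\Bigr].
\end{align*}
\item \textup{(\cite[Proposition 6.1]{ADK1} in the sparse case; the norm bound of \cite{Vu} in the dense case, where $\alpha_x=1+o(1)$.)} A.a.s., for all $\phi\in\R^V$,
\[|\langle\phi,(A-\E A)\phi\rangle|\le\sqrt{d(1-p)}\,\sum_x(1+\alpha_x+o(1))\phi_x^2 .\]
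\item \textup{(\cite[Corollary 2.3]{ADK1}.)} If $1/(2\log2-1)<b<\infty$, then a.a.s.\ all eigenvalues of $A/\sqrt d$ other than the largest have modulus at most $2+o(1)$.
\end{enumerate}
\end{thm}

\end{document}
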